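# PURE PRIVACY AMPLIFICATION FROM THE SPAN OF OUTPUT-PERTURBED CLASSIFIERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The feature method merges $N$ private linear classifiers by fitting a linear combination of them on public data. We ask how private the merged classifier is when the aggregator keeps the local ones secret. Suppose each site fits a regularized classifier with a convex Lipschitz loss to $m$ bounded records and applies $\epsilon$-differentially private output perturbation. In any dimension $d>N\ge4$, we prove that the span of the local classifiers satisfies pure differential privacy at level $O(\min\{\epsilon,m\epsilon^2/N\})$. The merged classifier inherits this guarantee if the aggregator penalizes its norm. The rate is tight in the worst case, and we find the leading constant when $m,N\to\infty$ and $m\epsilon=o(N)$. Averaging or shuffling the same classifiers gives no gain in pure privacy. Penalizing the combination weights, or using objective perturbation, also loses the rate.

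***Index Terms***— distributed learning, differential privacy, privacy amplification, ensemble learning, random subspaces

## 1. INTRODUCTION

A research consortium that publishes a classifier faces two kinds of observer. Its aggregator sees every site's contribution, while everyone else sees only the published result. Xie, Plis and Sarwate [1], building on Sarwate et al. [2], study the *feature method* for this setting. Each site trains a differentially private classifier [3, 4], and the aggregator uses public data to select a point in the span of these classifiers. They study the accuracy of this choice. We study how much privacy is gained when the classifiers are replaced by their span.

Post-processing shows that the span is as private as the local classifiers, and this is how noisy spans are accounted for in private low-rank approximation [5]. Better guarantees are known for other releases. Combining Gaussian-perturbed models with fixed weights can improve approximate or Rényi privacy [6, 7]. In the feature method, however, the weights depend on the noise and can partly cancel it. Shuffling amplifies approximate privacy [8, 9], but with one message per party it does not amplify pure privacy [10].

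The closest work concerns Gaussian-perturbed matrices observed up to rotation. Ding et al. [11] prove approximate privacy under orthogonal masking, and Pierquin et al. [12] prove Rényi amplification for Gram matrices with bounded means. Like theirs, our argument combines a symmetry with a norm bound. Neither result gives pure privacy. Chen, Sridharan and Steurer [13] do amplify pure privacy, by smoothing and flattening the output distribution, whereas we only apply a deterministic map to the existing messages.

We show that taking the span amplifies the *pure* privacy of output perturbation at rate $1/N$, uniformly in the dimension. We prove a matching lower bound, which one public data point suffices to attain. We also show that the span turns Gaussian noise into a pure guarantee. To our knowledge these are the first privacy bounds for the span of independently perturbed vectors that improve on post-processing.

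## 2. PROBLEM MODEL AND DEFINITIONS

Site $i\in\{1,\dots,N\}$ holds a set $D_i$ of $m\ge2$ records $(x,y)\in\mathbb R^d\times\{-1,+1\}$ with $\|x\|\le1$. It computes a deterministic fit $\mu_i=\mu(D_i)$. We assume that $\|\mu_i\|\le R$, and that replacing one record moves $\mu_i$ by at most $\Delta\le R$. The site applies *output perturbation* [4] and sends

$$f_i=\mu_i+b_i,\qquad b_i\text{ independent with density}\propto e^{-\epsilon\|b\|/\Delta}.\tag{1}$$

Our bounds depend on $a=\epsilon R/\Delta$. The main example is the minimizer of

$$J(f,D_i)=\frac1m\sum_{(x,y)\in D_i}\ell(yf^\top x)+\Lambda\|f\|^2\tag{2}$$

for a convex 1-Lipschitz loss $\ell$. Strong convexity allows $R=1/(2\Lambda)$ and $\Delta=1/(m\Lambda)$, so that $a=m\epsilon/2$.

Let $A$ be a function of $f_1,\dots,f_N$. Its *privacy level* $\epsilon(A)$ is the least $\epsilon'$ such that

$$\mathbb P_\mu(A\in\mathcal F)\le e^{\epsilon'}\,\mathbb P_{\mu'}(A\in\mathcal F)$$

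for all measurable $\mathcal F$ and all tuples $\mu,\mu'$ of vectors of norm at most $R$ that differ at one site, by at most $\Delta$. Thus $A$ is $\epsilon(A)$-differentially private. Under (1) we always have $\epsilon(A)\le\epsilon$.

Our lower bounds on $\epsilon(A)$ use one *test pair*. For a unit vector $u$, it has $\mu_1=Ru$, $\mu_1'=(R-\Delta)u$, and all other fits zero. This pair arises from neighboring data sets. With the hinge loss and $\Lambda\ge1/2$, the minimizer of (2) is $\sum yx/(2m\Lambda)$. Give site 1 $m$ copies of $(u,+1)$, flip one label to obtain $\mu_1'$, and give the other sites zero feature vectors.

## 3. AGGREGATION METHODS

The aggregator has a public data set $D_0$, a convex loss with empirical risk $L_0$ on $D_0$, and a parameter $\Lambda_0>0$. Let $M_f$ have rows $f_i^\top$. The *average method* returns $\bar f=N^{-1}\sum_if_i$. The feature method of [1] returns $f_{\mathsf{Feat}}=M_f^\top\omega$, where $\omega$ minimizes $L_0(M_f^\top\omega)+\Lambda_0\|\omega\|^2$. Algorithm 1 moves the penalty from the weights to the classifier, which amounts to orthonormalizing the features first.

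> **Algorithm 1** Feature method on the span
>
> 1. **Inputs:** local classifiers $f_1,\dots,f_N$ and public data $D_0$.
> 2. Compute $U=\operatorname{span}\{f_1,\dots,f_N\}$.
> 3. **Output:** $f_{\mathsf{Span}}=\operatorname{argmin}_{f\in U}\ L_0(f)+\Lambda_0\|f\|^2$.

If $N\ge d$, then $U=\mathbb R^d$ almost surely and $\epsilon(U)=0$. Our main result covers $N<d$.

**Theorem 1.** (Privacy of the span) *Under (1), for $4\le N<d$,*

$$\frac{a\epsilon}{6(N+a)}\ \le\ \epsilon(U)\ \le\ \epsilon\min\Big\{1,\frac{3a}{N-3}\Big\}.\tag{3}$$

*If $N\to\infty$, $a/N\to0$ and $\Delta/R\to0$, then uniformly in $d>N$,*

$$\epsilon(U)=(1+o(1))\,a\epsilon\,\max\Big\{\frac1N-\frac1d,\ \frac1d\Big\}.\tag{4}$$

*The upper bounds hold for $f_{\mathsf{Span}}$ with every public data set. The lower bounds hold for $f_{\mathsf{Span}}$ with the logistic loss and $D_0=\{(u,+1)\}$.*

For the fits (2), the theorem gives the level $O(m\epsilon^2/N)$. The leading term in (4) decreases in $N$ up to $N=d/2$ and is then constant up to $N=d-1$. The sites' data need not be similar or random. Since the guarantee covers $U$ itself, the aggregator may publish any number of classifiers fitted by Algorithm 1 at no further cost.

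The Gaussian mechanism satisfies no pure guarantee, but the span of its outputs does.

**Theorem 2.** (Gaussian noise) *If the noise in (1) is replaced by $\mathcal N(0,\sigma^2I)$ and $4\le N<d$, then $\epsilon(U)\le3dR\Delta/(N\sigma^2)$.*

The next result shows that both the aggregation rule and the local mechanism matter.

**Theorem 3.** (Three alternatives) *Let $2\le N<d$.*

*(i) Under (1), $\epsilon(\bar f)=\epsilon$. The shuffled list of classifiers also has level $\epsilon$.*

*(ii) Under (1), with the logistic loss at the aggregator and $D_0=\{(u,+1)\}$,*

$$\epsilon(f_{\mathsf{Feat}})\ \ge\ \log\frac{N-1+\cosh a}{N-1+\cosh(a-\epsilon)}\ \ge\ \epsilon-2Ne^{\epsilon-a}.$$

*(iii) Suppose instead that the sites use objective perturbation [4]: $f_i$ minimizes $J(f,D_i)+b_i^\top f/m$, with the logistic loss and noise density proportional to $e^{-\lambda\|b\|}$ for any $\lambda>0$. Then $U$ is not $\epsilon'$-differentially private for any $\epsilon'<\frac12\log(1+\frac1{4m\Lambda})$.*

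For fixed $\epsilon$, halving the privacy level therefore takes a number of sites linear in $a$ under Algorithm 1, and at least exponential in $a$ when the weights are penalized. The lower bound in (iii) does not decrease with $N$.

The span can be informative while its privacy is amplified. Let $\bar\mu=N^{-1}\sum_i\mu_i$. Since $\bar f\in U$ and $\mathbb E\|b_i\|^2=d(d+1)\Delta^2/\epsilon^2$,

$$\mathbb E\operatorname{dist}(\bar\mu,U)^2\le\frac{d(d+1)}{Na^2}R^2.\tag{5}$$

The relative error and the ratio $\epsilon(U)/\epsilon$ are thus both small when $d/\sqrt N\ll a\ll N$. In the following case, the span is as private, up to a constant, as any equally accurate subspace computed from the pooled records.

**Corollary 4.** (Comparison with pooled data) *Let $d=2N\ge8$ and $n=Nm$. Use (1) and (2) with the hinge loss, $\Lambda\ge1/2$ and $\epsilon=40\sqrt d/m$. Then $\mathbb E\operatorname{dist}(\bar\mu,U)^2\le R^2/100$ for all data sets, and $\epsilon(U)=O(d/n)$, whereas $\epsilon(\bar f)=20d^{3/2}/n$. Any $\epsilon'$-differentially private algorithm on the pooled records that outputs an $N$-dimensional subspace with this accuracy for all data sets has $\epsilon'\ge d/(4n)$.*

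## 4. ANALYSIS

Write $k=d-N\ge1$, let $P$ be the orthogonal projection onto $U$, and put $P^\perp=I-P$. Suppose the $f_i$ are independent with densities $p_i$. The linear Blaschke–Petkantschin formula [14, Thm. 7.2.1] shows that, relative to the uniform law on $N$-dimensional subspaces, $U$ has density

$$p(U)=c_{d,N}\int_{U^N}\operatorname{vol}(f_1,\dots,f_N)^k\prod_ip_i(f_i)\,df_1\cdots df_N.\tag{6}$$

Here $\operatorname{vol}$ is the $N$-dimensional volume of the parallelepiped. The normalized integrand is the conditional law of the $f_i$ given $U$. All the span densities below are positive and continuous, so $\epsilon(U)$ is the supremum of $|\log p_\mu(U)-\log p_{\mu'}(U)|$. We bound it by differentiating in $\mu_1$.

### 4.1. A matrix inequality

The main estimate uses identities that follow from invariance of the integration measure, in the manner of the Schwinger–Dyson equations for matrix integrals [15]. We write $B_1$ for the first row of $B$.

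**Lemma 5.** *Let $N\ge2$ and $B\in\mathbb R^{N\times N}$, and let $X$ have density proportional to $|\det X|^ke^{-\|X-B\|_F^2/2}$. Then $\|\mathbb EX_1-B_1\|\le\alpha\|B_1\|+\beta$ for each of the following choices:*

$$\text{(a)}\quad\alpha=\frac d{N-1}-1,\qquad\beta=\frac{d\,\|B\|_F}{(N-1)^{3/2}};$$

$$\text{(b)}\quad\alpha=\frac d{(1-\eta)N-1}-1,\qquad\beta=\frac{Cd^{3/2}\|B\|_F^2}{\eta N^3}.$$

*In (b), $N\ge6$, $0<\eta\le1/2$, and $C$ is an absolute constant.*

*Proof.* Take a singular value decomposition $B=OS\tilde O^\top$ with $S=\operatorname{diag}(s_i)$, and put $Y=O^\top X\tilde O$. The law of $Y$ is that of $X$ with $S$ in place of $B$. It is invariant under transposition and under conjugation by diagonal sign matrices. Hence $\mathbb EY=\operatorname{diag}(h_i)$ for some $h_i$, and

$$\|\mathbb EX_1-B_1\|^2=\sum_iO_{1i}^2(h_i-s_i)^2,\qquad\|B_1\|^2=\sum_iO_{1i}^2s_i^2.$$

By Minkowski's inequality, it suffices to prove $0\le h_i-s_i\le\alpha s_i+\beta$.

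Let $\Phi(B)=\mathbb E|\det(B+G)|^k$, where $G$ has independent standard normal entries. Then $h_i-s_i=\partial_{s_i}\log\Phi(S)$. This is nonnegative because $\Phi(S)$ is even and convex in $s_i$.

*Scaling.* Multiplying row $i$ by $\lambda>0$ multiplies the measure $|\det Y|^kdY$ by $\lambda^d$. Differentiating at $\lambda=1$ gives $\sum_j\mathbb EY_{ij}^2=d+s_ih_i$. Since $\mathbb EY_{ii}^2\ge h_i^2\ge s_ih_i$,

$$\sum_{j\ne i}\mathbb EY_{ij}^2\le d.\tag{7}$$

*Rotation.* Rotate two distinct rows with velocities $\dot Y_l=Y_j$ and $\dot Y_j=-Y_l$. This preserves $|\det Y|^ke^{-\|Y\|_F^2/2}dY$. The remaining factor of the density is $e^{\operatorname{tr}SY}$, so every polynomial $\varphi$ satisfies

$$\mathbb E\dot\varphi=\mathbb E\big[\varphi\,(s_jY_{lj}-s_lY_{jl})\big].\tag{8}$$

Apply this with $(i,j)$ in place of $(j,l)$ and with $\varphi=Y_{ji}$. Using $\mathbb EY_{ji}^2=\mathbb EY_{ij}^2$, we obtain for $j\ne i$

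$$h_i=s_i\,\mathbb EY_{ij}^2-s_j\,\mathbb E[Y_{ij}Y_{ji}]\ \le\ (s_i+s_j)\,\mathbb EY_{ij}^2.\tag{9}$$

Take square roots and sum over $j\ne i$. By Cauchy–Schwarz and (7),

$$(N-1)^2h_i\le d\sum_{j\ne i}(s_i+s_j)\le d\big((N-1)s_i+\sqrt{N-1}\,\|B\|_F\big).$$

This proves (a).

For (b), we bound the cross term in (9) more carefully. Let $s_*^2=\|B\|_F^2/(\eta N)$ and $\mathcal I=\{j\ne i:s_j\le s_*\}$, so that $|\mathcal I|\ge(1-\eta)N-1$. For distinct $j,l\in\mathcal I$, identity (8) with $\varphi=Y_{ij}Y_{li}$ gives

$$\mathbb E[Y_{ij}Y_{ji}]=\mathbb E\big[Y_{ij}(s_jY_{lj}-s_lY_{jl})Y_{li}\big].$$

Multiply by $s_j$ and sum over $j$ and $l$. On the right we may include the terms $j=l$, which vanish. Only off-diagonal entries contribute, so we may also replace $Y$ there by $Z=Y-S$. The right side is then a vector–matrix–vector product, and

$$(|\mathcal I|-1)\Big|\sum_{j\in\mathcal I}s_j\mathbb E[Y_{ij}Y_{ji}]\Big|\le2s_*^2\,\mathbb E\|Z\|_{\rm op}^3.\tag{10}$$

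To bound this moment, fix unit vectors $v,w$ and let $z=v^\top Zw$. The determinant is affine along rank-one directions. Given $Z-zvw^\top$, the density of $z$ is therefore proportional to $|c_1z+c_0|^ke^{-z^2/2}$ for some $c_0,c_1$. With $g$ standard normal, the conditional mean of $e^{z^2/4}$ is

$$2^{(k+1)/2}\,\frac{\mathbb E|c_1g+c_0/\sqrt2|^k}{\mathbb E|c_1g+c_0|^k}\le2^{(k+1)/2},$$

since $\mathbb E|c_1g+c|^k$ is even and convex in $c$. There is a $1/4$-net of the unit sphere with at most $9^N$ points, and $\|Z\|_{\rm op}\le2\max|v^\top Zw|$ over pairs from this net [16]. Hence $\mathbb Ee^{\|Z\|_{\rm op}^2/16}\le81^N2^{(k+1)/2}\le81^d$, which gives $\mathbb E\|Z\|_{\rm op}^3=O(d^{3/2})$.

Finally, sum the equality in (9) over $j\in\mathcal I$ and apply (7) and (10):

$$|\mathcal I|\,h_i\le ds_i+O\big(s_*^2d^{3/2}/(|\mathcal I|-1)\big).$$

Since $|\mathcal I|-1\ge N/6$, this proves (b). ∎

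### 4.2. Proof of Theorem 2

Let $f_i=\nu_i+g_i$ with $g_i$ standard normal. Let $B$ have as rows the coordinates of the $P\nu_i$ in an orthonormal basis of $U$. By (6), the density of the span is proportional to

$$\exp\Big(-\frac12\sum_i\|P^\perp\nu_i\|^2\Big)\,\Phi(B).\tag{11}$$

Given $U$, the coordinates of the $f_i$ have the law in Lemma 5. The gradient of the logarithm of (11) in $\nu_1$ is $\Gamma(\nu)=\mathbb E[g_1\mid U]$. Its component in $U$ has coordinates $\mathbb EX_1-B_1$, and its orthogonal component is $-P^\perp\nu_1$. Thus

$$\|\Gamma(\nu)\|\le\max\{1,\alpha\}\,\|\nu_1\|+\beta.\tag{12}$$

With choice (a), this gives

$$\|\Gamma(\nu)\|\le\frac d{N-1}\bigg(\|\nu_1\|+\Big(\frac1{N-1}\sum_j\|\nu_j\|^2\Big)^{1/2}\bigg).\tag{13}$$

For $\nu_i=\mu_i/\sigma$ and $N\ge4$, the right side is at most $3dR/(N\sigma)$. Integrating along a segment of length at most $\Delta/\sigma$ proves the theorem. ∎

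### 4.3. Upper bounds in Theorem 1

Rescale so that the noise density is proportional to $e^{-\|b\|}$. Then $\|\mu_i\|\le a$, and neighboring fits differ by at most $\epsilon$. Put $\theta=a/(N-3)$ and $\rho_i=\|b_i\|$.

We use the standard representation $b_i=\sqrt{\tau_i}\,g_i$, where $\tau_i\sim\chi^2_{d+1}$ is independent of the standard normal vector $g_i$ [17]. It follows from

$$\int_0^\infty\tau^{-1/2}e^{-\lambda\tau/2-\rho^2/(2\tau)}d\tau=\sqrt{2\pi/\lambda}\;e^{-\rho\sqrt\lambda}$$

at $\lambda=1$. Let $t_i=\tau_i^{-1/2}$. Differentiating the same identity in $\rho$ and in $\lambda$ gives

$$\mathbb E[t_i^2\mid f_1,\dots,f_N]=1/\rho_i,\qquad\mathbb E[t_i^{-2}\mid f_1,\dots,f_N]=1+\rho_i.\tag{14}$$

The vectors $t_if_i=t_i\mu_i+g_i$ also span $U$. Given the scales $t_i$, we are therefore in the Gaussian case. In the rest of this subsection, all expectations are conditional on $U$. By (6) and (14),

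$$\nabla_{\mu_1}\log p_\mu(U)=\mathbb E[b_1/\rho_1]=\mathbb E[t_1g_1]=\mathbb E\big[t_1\Gamma(t_1\mu_1,\dots,t_N\mu_N)\big].\tag{15}$$

Pure privacy requires control of the scales for every $U$, including very unlikely ones.

**Lemma 6.** *For $N\ge4$, every $U$ and every $j$,*

$$\mathbb Et_j^2\le\frac{1+\theta}{d-2},\qquad\mathbb Et_j^{-2}\le d+1+a.$$

*Proof.* Let $r=\|f_j\|$ and $\rho=\rho_j$. Given the other classifiers and the direction of $f_j$, (6) shows that $r$ has density proportional to $r^{d-1}e^{-\rho(r)}$. Here $|\rho'|\le1$ and $r\rho'=\rho+b_j^\top\mu_j/\rho$. Integrating the derivatives of $r^qe^{-\rho}$ for $q=d-1$, $d-2$ and $d$ gives

$$\mathbb Er^{-1}\le\frac1{d-1},\qquad\mathbb Er^{-2}\le\frac1{(d-1)(d-2)},\qquad\mathbb E\rho=d-\mathbb E\frac{b_j^\top\mu_j}\rho.\tag{16}$$

The last identity and (14) prove the second claim.

Next condition on the other scales. By (11), $t=t_j$ has density proportional to

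$$t^{-N-2}e^{-1/(2t^2)}\cdot\Big[e^{-t^2\|P^\perp\mu_j\|^2/2}\,t^{-k}\,\Phi(B(t))\Big],$$

where row $j$ of $B(t)$ is $tv$ for a fixed $v$. The factor $t^{-k}$ replaces the row $tv+G_j$ in the determinant by $v+G_j/t$. The resulting expectation is even and convex in $1/t$, so the bracket is nonincreasing in $t$. The factor before the bracket is proportional to the density of $(\chi^2_{N+1})^{-1/2}$. That variable therefore stochastically dominates $t_j$. With (14) and Jensen's inequality, this gives

$$\mathbb E\rho^{-2}\le\mathbb Et_j^4\le\frac1{(N-1)(N-3)}.$$

Since $r\le\rho+a$, we have $1/\rho\le1/r+a/(r\rho)$. Cauchy–Schwarz and (16) now yield

$$\mathbb Et_j^2=\mathbb E\rho^{-1}\le\frac1{d-1}+\frac a{(d-2)(N-3)}\le\frac{1+\theta}{d-2}.\qquad∎$$

Insert (13) into (15), and apply Cauchy–Schwarz and Lemma 6:

$$\|\nabla_{\mu_1}\log p_\mu(U)\|\le\frac{ad}{N-1}\Big(1+\sqrt{\tfrac N{N-1}}\Big)\frac{1+\theta}{d-2}\le\frac94\,\theta(1+\theta).$$

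Here we used $d/(d-2)\le(N-1)/(N-3)$. The bound is at most $3\theta$ when $\theta\le1/3$. The gradient also has norm at most 1, by the first equality in (15). Integrating from $\mu_1$ to $\mu_1'$ proves the upper bound in (3).

For (4), put $\kappa=\max\{1,k/N\}$, and note that $\kappa\ge d/(2N)$. Let $T_j=\sqrt d\,t_j$ and $\bar T=(N^{-1}\sum_jT_j^2)^{1/2}$. Since $(T_j-1)^2\le T_j^2+T_j^{-2}-2$, Lemma 6 gives $\max_j\mathbb E(T_j-1)^2=o(1)$. Hence $T_1$ and $\bar T$ tend to 1 in $L^2$, uniformly in $U$, $\mu$ and $d$.

We have $\|B\|_F^2\le a^2N\bar T^2/d$. On the event $\{\bar T\le2\}$, use (12) with choice (b) and $\eta=\sqrt{a/N}$. Then $\max\{1,\alpha\}=(1+o(1))\kappa$, and

$$t_1\|\Gamma\|\le(1+o(1))\frac{\kappa a}dT_1^2+4C\eta\frac aNT_1.$$

On the complement, (13) gives $t_1\|\Gamma\|\le(2a/N)\,T_1(T_1+\bar T)$. The product $T_1(T_1+\bar T)$ converges to 2 in $L^1$, and the complement has probability $o(1)$. This part therefore contributes $o(a/N)$ to (15). Since $a/N\le2\kappa a/d$, the gradient has norm at most $(1+o(1))\kappa a/d$. Integrating proves the upper bound in (4).

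### 4.4. Lower bounds in Theorem 1

Keep the same scaling. Let $\mu_1=su$ with $s>0$, and let the other fits be zero. Integrating out $f_2,\dots,f_N$ in (6), by rotation invariance and homogeneity, gives

$$p_s(U)=c\int_U\|f\|^ke^{-\|f-su\|}df,\tag{17}$$

where $c$ does not depend on $s$ or $U$. Expectations below refer to the normalized integrand, with $r=\|f\|$ and $\rho=\|f-su\|$.

*Subspaces orthogonal to $u$.* Here $\partial_s\log p_s=-s\,\mathbb E\rho^{-1}$. By (16), $\mathbb E\rho\le d+s$. Jensen's inequality gives

$$-\partial_s\log p_s\ge\frac s{d+s}.\tag{18}$$

*Subspaces containing $u$.* Let $z=u^\top f/r$. Translating the variable in (17) by $su$ gives $\partial_s\log p_s=k\,\mathbb E[z/r]$. Given $r$, the density of $z$ is proportional to $(1-z^2)^{(N-3)/2}e^{-\rho}$, and $\partial_z\rho=-rs/\rho$. Write $\mathbb E_r$ for this conditional expectation and $\bar z=\mathbb E_rz$. Integrating the derivatives of $(1-z^2)^{(N-1)/2}e^{-\rho}$ and of $z$ times this function gives

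$$(N-1)\bar z=\mathbb E_r\frac{rs(1-z^2)}\rho,\qquad N\,\mathbb E_rz^2-1=\mathbb E_r\frac{z\,rs(1-z^2)}\rho\le(N-1)\bar z.$$

The second relation implies $1-\mathbb E_rz^2\ge(N-1)(1-\bar z)/N$. Insert this and $\rho\le r+s$ into the first to get

$$\bar z\ge\frac{rs}{(N+s)r+Ns}.$$

In particular $\partial_s\log p_s\ge0$. By (15) and (16), $\mathbb E\rho=d-s\,\partial_s\log p_s\le d$, so $\mathbb Er\le d+s$. Jensen's inequality gives

$$\partial_s\log p_s\ge\frac{ks}{(N+s)(d+s)+Ns}\ge\frac{ks}{(N+s)(d+2s)}.\tag{19}$$

Integrate (18) and (19) over $s\in[a-\epsilon,a]$, and recall that $\epsilon/a=\Delta/R$:

$$\epsilon(U)\ge a\epsilon\Big(1-\frac\Delta{2R}\Big)\max\Big\{\frac1{d+a},\ \frac k{(N+a)(d+2a)}\Big\}.$$

This proves the lower bound in (4). Since $\max\{N+a,k\}\ge(d+2a)/3$, the maximum in the display is at least $1/(3(N+a))$. This proves the lower bound in (3).

Finally, take the logistic loss and $D_0=\{(u,+1)\}$. Then $f_{\mathsf{Span}}$ is almost surely a positive multiple of $Pu$, so the cosine of its angle with $u$ is $\|Pu\|$. The density (17) depends on $U$ only through $\|Pu\|$. Hence $f_{\mathsf{Span}}$ determines the likelihood ratio of $U$ for the test pair, and the same lower bounds hold for it. ∎

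### 4.5. Proof of Theorem 3

For independent $\tau\sim\chi^2_q$ and scalar standard normal $g$, the density of $\sqrt\tau g$ is proportional to $|z|^{(q-1)/2}K_{(q-1)/2}(|z|)$, where $K$ is the modified Bessel function. Its upper tail is therefore asymptotic to a constant times $z^{q/2-1}e^{-z}$. In (i) and (ii) we use the test pair and the scaling of Section 4.3.

(i) The variable $u^\top\sum_ib_i$ has this law with $q=N(d+1)$. The ratio of the upper tails of $Nu^\top\bar f$ under the test pair thus tends to $e^\epsilon$. The average is a function of the shuffled list, so both have level $\epsilon$.

(ii) Let $V=\|M_fu\|^2=\sum_i(u^\top f_i)^2$ and $z=u^\top f_{\mathsf{Feat}}$. The optimality condition for $\omega$ gives $V=2\Lambda_0z(1+e^z)$, so the output determines $V$. If $\mu_i=su$, then

$$\mathbb P\big((u^\top f_i)^2>v\big)\sim\cosh(s)\,F(v),\qquad F(v)=c_d\,v^{(d-1)/4}e^{-\sqrt v}.$$

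We use two standard facts [18, Ch. 3].

- A tail $F$ is subexponential if its hazard rate $h=-F'/F$ eventually decreases to zero and $e^{vh(v)}h(v)F(v)$ is integrable at infinity. This holds here, since $h(v)=1/(2\sqrt v)-(d-1)/(4v)$.
- If $F$ is subexponential and finitely many independent nonnegative variables have tails asymptotic to $c_iF$, then their sum has tail asymptotic to $(\sum_ic_i)F$.

Thus $\mathbb P(V>v)/F(v)$ tends to $N-1+\cosh a$ and to $N-1+\cosh(a-\epsilon)$ under the two members of the test pair. This proves the first inequality. The second follows by bounding these limits below by $e^a/2$ and above by $N+e^{a-\epsilon}/2$, respectively.

(iii) Let $q$ now denote the noise density. The optimality condition and a change of variables show that $f_i$ has density $q(-m\nabla J)\det(m\nabla^2J)$. Start with all feature vectors zero, and then replace two records at site 1 by $(u,+1)$ and $(u,-1)$. For $f\perp u$, the gradients of these two losses cancel. They add $uu^\top/2$ to $m\nabla^2J=2m\Lambda I$. The density of $f_1$ on $u^\perp$ is therefore multiplied by $1+1/(4m\Lambda)$.

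By (6), the density of every $U\perp u$ is multiplied by the same factor. The ratio of the two densities of $f_1$ is bounded and continuous, so the ratio of the span densities is continuous. Privacy across two replacements forces $e^{2\epsilon'}\ge1+1/(4m\Lambda)$. ∎

### 4.6. Proof of Corollary 4

Here $a=20\sqrt d$ and $1/m=d/(2n)$. The claims about $U$ and $\bar f$ follow from (5), (3) and Theorem 3(i).

The lower bound is a packing argument [19]. Let $W$ be the subspace returned by the pooled algorithm. On $n$ copies of $(u,+1)$ we have $\bar\mu=Ru$. By Markov's inequality, $\operatorname{dist}(u,W)^2\le1/25$ with probability at least $3/4$. By group privacy, this event has probability at least $\frac34e^{-n\epsilon'}$ on any fixed reference data set.

Now average over a uniform unit vector $u$. For fixed $W$, $\operatorname{dist}(u,W)^2$ has the law of $\xi/(\xi+\xi')$, where $\xi,\xi'\sim\chi^2_N$ are independent. Chernoff's bound shows that it is at most $x<1/2$ with probability at most $(4x(1-x))^{N/2}$. At $x=1/25$ this is below $e^{-0.9N}$. Hence $n\epsilon'\ge0.9N-\log\frac43\ge d/4$. ∎

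## 5. CONCLUSION AND FUTURE WORK

For $4\le N<d$, the span of $N$ bounded, output-perturbed classifiers has worst-case pure privacy level of order $\epsilon\min\{1,a/N\}$. The feature method obtains this guarantee if it orthonormalizes its features before fitting, with no additional noise or communication.

The gain applies to observers of the published result. Against the aggregator, the guarantee remains $\epsilon$. Our accuracy statements concern the distance from the span to the average noiseless fit, and the aggregator still needs enough public data to choose well within an $N$-dimensional space.

Two questions remain open. One is the leading constant when $a$ is proportional to $N$. The other is the exact privacy level of the span under objective perturbation, for which we have proved only a lower bound.
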